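# The Number of Normal Forms of a Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we determine how many continuous rules are needed to choose one set of weights in each isomorphism class of neural networks. Armenta and Jodoin compute the dimension of their moduli space with a single rule, which requires non-zero weights. We prove that covering the whole moduli space of a fully connected network with $L$ hidden layers, no biases and all layers of width $n$ takes exactly
$$Ln(n-1)-(L-1)\lfloor n^2/4\rfloor+1$$
rules, over the real and over the complex numbers. For deep and wide networks, this is three quarters of the dimension. The lower bound comes from a fixed point argument that applies to every network quiver and can exceed the classical bound by characteristic classes.

We also treat biases, sparse layers and dense skip connections, and we find the asymptotically optimal size of a continuous frame for the sign symmetries of a fully connected network.

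## 1. Introduction

Many choices of weights describe the same neural network. Armenta and Jodoin (2021) organized this redundancy by viewing the weights as a thin quiver representation. Each hidden neuron can be rescaled by a non-zero scalar, and the isomorphism classes of stable representations form a *moduli space*. Its dimension $D$ is the number of weights minus the number of hidden neurons.

Their computation of $D$ (Appendix C of their paper) is constructive. One fixes a spanning forest and rescales the neurons until every weight on the forest equals 1. This gives a normal form, which is what one needs in order to compare networks or to compute in the moduli space. However, it divides by the weights of the forest. It is undefined when one of them vanishes, as in a pruned network, and it is ill-conditioned nearby. The authors set these networks aside because they have measure zero.

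We ask how far this construction can be extended. Can one better rule, or a short list of rules, cover all stable networks? We allow arbitrary continuous rules, and we call the least number needed the *chart number*. Our contributions are the following.

1. We prove a combinatorial upper bound and a combinatorial lower bound on the chart number of every network quiver (Theorems 4.2 and 5.5).
2. We compute the chart number of fully connected networks of constant hidden width, with or without biases (Theorem 6.1). Asymptotically it is $3D/4$.
3. We show that the fraction $3/4$ persists for sparse expander layers, and that it becomes $1/2$ when all skip connections are present (Theorems 6.2 and 6.3).
4. We show that the chart number determines, up to a small additive term, the cost of making a function of the weights sign-invariant by continuous frame averaging (Corollary 6.6).

## 2. Previous work

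Armenta, Brüstle, Hassoun and Reineke (2022) identified the stable double-framed representations with the simple representations of an associated quiver. In the thin case they showed that the moduli space is an open subset of an affine toric variety. We study the quotient map onto this open subset.

Meng et al. (2019) use a skeleton of weights to optimize ReLU networks modulo positive rescaling. Stock et al. (2019) and Terin (2026) choose representatives by balancing norms. For positive rescalings one rule suffices (Remark 3.6). The obstruction studied here comes from the signs and phases that the representation-theoretic approach adds.

Dym, Lawrence and Siegel (2024) proved that several common group actions on point clouds have no continuous canonicalization. As a remedy they introduced a weighted version of the frames of Puny et al. (2022), and they studied its size. This is the closest work in machine learning. The question also arises for models whose inputs are the weights of other networks (Kalogeropoulos et al., 2024). We know of no earlier computation of the number of rules for the change of basis group of a deep network.

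In topology, the chart number is the *genus* of a principal bundle (Schwarz, 1966). Smale (1987) and Vassiliev (1988) used the genus to bound the branching of algorithms that find roots of polynomials. The usual lower bound comes from a non-zero product of characteristic classes. Appendix A shows that this already falls short for four hidden neurons. The formula of Lechuga and Murillo (2002) for rational Lusternik–Schnirelmann category suggested to us that a stronger obstruction should exist. Our proof uses a local version of a classical fact: a map commuting with a free involution has even Lefschetz number.

## 3. Preliminaries of Moduli Spaces

Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$. We omit the loops that carry the activation functions, since the moduli space does not depend on them. A **network quiver** $Q$ is then a finite acyclic quiver with edge set $\mathcal E$ and source and target maps $s,t$. Its **hidden vertices** are those that are neither sources nor sinks. We denote their set by $\widetilde{\mathcal V}$ and their number by $N\geq1$. We order them so that edges go from earlier to later vertices.

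**Definition 3.1** (Armenta and Jodoin, 2021). A **thin representation** of $Q$ is a vector of weights $W\in\mathbb K^{\mathcal E}$. The **change of basis group** $\widetilde G=(\mathbb K^*)^{\widetilde{\mathcal V}}$ acts by
$$(\tau\cdot W)_e=\tau_{t(e)}W_e\,\tau_{s(e)}^{-1},$$
where $\tau_v=1$ if $v$ is not hidden.

We will use the subgroups $\Gamma\subset T\subset\widetilde G$, where $\Gamma=\{\pm1\}^{\widetilde{\mathcal V}}$ and $T=\{\tau:|\tau_v|=1\text{ for all }v\}$. Both act by Euclidean isometries. An element $h\in\Gamma$ **flips** the edge $e$ if $h_{s(e)}h_{t(e)}=-1$.

**Definition 3.2.** The **fan-in** $\mathrm{In}(v)$ and the **fan-out** $\mathrm{Out}(v)$ of a hidden vertex $v$ are the sets of edges entering and leaving $v$. These are the $2N$ **fans** of $Q$. A representation is **stable** if every fan contains an edge of non-zero weight. We write $\mathcal R$ for the set of stable representations. The **moduli space** is $\mathcal R/\widetilde G$, and its dimension is $D=|\mathcal E|-N$.

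This agrees with the stability condition in Section 7 of Armenta and Jodoin. Indeed, a sub-representation of the hidden quiver is a set of hidden vertices closed under edges of non-zero weight. If it is non-empty and killed by the output weights, then its last vertex has zero fan-out. Conversely, a vertex with zero fan-out forms such a sub-representation by itself. The condition on fan-ins is dual.

**Definition 3.3.** A **chart** is a $\widetilde G$-invariant open set $U\subset\mathcal R$ that admits a **normal form**. By this we mean a continuous map $\nu:U\to U$ that is constant on orbits and sends each $W$ to a point of its own orbit. The **chart number** $\gamma(Q)$ is the least number of charts that cover $\mathcal R$.

A chart need not be connected, and a normal form need not be algebraic.

Given a normal form, there is a unique $g(W)\in\widetilde G$ with $W=g(W)\cdot\nu(W)$. It is found vertex by vertex from $g_v=g_{s(e)}W_e/\nu(W)_e$, where $e\in\mathrm{In}(v)$ is any edge of non-zero weight. Hence $g$ is continuous, and
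$$g(\tau\cdot W)=\tau\, g(W).\tag{1}$$

**Definition 3.4.** A set $S\subset\mathcal E$ is **rooted** if every hidden vertex is joined to a non-hidden vertex by an unoriented path in $S$.

A rooted set has at least $N$ edges.

**Lemma 3.5.** *If $S$ is rooted, then $\{W\in\mathcal R: W_e\neq0\text{ for all }e\in S\}$ is a chart. If $S$ is not rooted, then some $h\in\Gamma\setminus\{1\}$ flips no edge of $S$.*

**Proof.** The first claim is the construction of Armenta and Jodoin. Choose a forest in $S$ that covers the hidden vertices and has exactly one non-hidden vertex in each tree. A unique change of basis makes all weights of the forest equal to 1, and its coordinates are Laurent monomials in these weights. Applying it defines a normal form.

For the second claim, the graph with edge set $S$ has a component consisting of hidden vertices. Let $h=-1$ on this component and $h=1$ elsewhere. ∎

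**Remark 3.6.** For $W\in\mathcal R$, a unique positive change of basis gives every fan-in Euclidean norm 1. It is computed recursively by
$$\tau_v^{-2}=\sum_{e\in \mathrm{In}(v)}|W_e|^2\,\tau_{s(e)}^{-2}.$$
Denote the resulting representation by $r(W)$. The map $r$ is continuous and preserves the set of non-zero weights. By uniqueness, $r(\tau\cdot W)=(\tau/|\tau|)\cdot r(W)$ for all $\tau\in\widetilde G$.

## 4. Constructing Charts

One can always find a rooted set of non-zero weights by inspecting every fan-in. Since stability also constrains the fan-outs, it can be cheaper to inspect some fan-outs first.

**Definition 4.1.** Fix a set $C$ of hidden vertices, and let $O$ be the union of their fan-outs. For $W\in\mathcal R$, consider the graph on all vertices of $Q$ formed by the edges of $O$ with non-zero weight. A **leader** of $W$ is the first vertex of a component of this graph that contains only hidden vertices. We denote the set of leaders by $\Lambda(W)$.

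By stability, the last vertex of such a component cannot lie in $C$. Therefore
$$|\Lambda(W)|\leq N-|C|.\tag{2}$$

**Theorem 4.2.** *For every network quiver and every choice of $C$,*
$$\gamma(Q)-1\ \leq\ \sum_{v\in C}\big(|\mathrm{Out}(v)|-1\big)+\max_{W\in\mathcal R}\sum_{v\in\Lambda(W)}\big(|\mathrm{In}(v)\setminus O|-1\big).$$

**Proof.** Let $A(W)$ be the union of $O$ and the fan-ins of the leaders. Let $Z(W)$ be the set of edges of $A(W)$ with weight zero. These sets have four properties.

(a) *The set $A(W)\setminus Z(W)$ is rooted.* A hidden vertex that is not a leader is joined, by non-zero edges of $O$, to an earlier or non-hidden vertex. A leader is joined to such a vertex by a non-zero edge of its fan-in. The claim follows by induction along the order.

(b) *The set $Z(W)$ determines $A(W)$.* It determines the non-zero edges of $O$, and hence the leaders.

(c) *If $W'$ is close enough to $W$, then $Z(W')\subset Z(W)$.* Non-zero weights stay non-zero, so components can only merge. Thus $\Lambda(W')\subset\Lambda(W)$ and $A(W')\subset A(W)$.

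(d) *The size of $Z(W)$ is at most the right-hand side of the theorem.* Each fan-out contains a non-zero edge. The fan-in of a leader contains no non-zero edge of $O$, so it contains a non-zero edge outside $O$.

For each set $Z$ that occurs, let $X_Z=\{W:Z(W)=Z\}$, and let $A_Z$ be the corresponding set given by (b). Each $X_Z$ is $\widetilde G$-invariant. If $Z'\neq Z$ and $|Z'|=|Z|$, then (c) shows that every point of $X_Z$ has positive distance from $X_{Z'}$.

Let $U_Z$ be the set of $W\in\mathcal R$ that are non-zero on every edge of $A_Z\setminus Z$ and satisfy
$$\operatorname{dist}(r(W),X_Z)<\operatorname{dist}(r(W),X_{Z'})\quad\text{for all }Z'\neq Z\text{ with }|Z'|=|Z|.$$
This set is open and invariant, and it contains $X_Z$. It is a chart by (a) and Lemma 3.5. The sets $U_Z$ with a given value of $|Z|$ are pairwise disjoint, so their union is again a chart. We obtain one chart for each value of $|Z|$, and (d) finishes the proof. ∎

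Reversing all edges and replacing $\tau$ by $\tau^{-1}$ preserves stability and orbits. So the theorem can also be applied to the reversed quiver.

## 5. A Parity Obstruction

The lower bound has three steps. A cover by few charts gives a map from $\mathcal R$ to a space of polynomials of small total degree. Evaluating these polynomials gives a map back to $\mathcal R$. The Lefschetz number of the composite then turns out to be both odd and even.

### 5.1 From charts to polynomials

**Definition 5.1.** The **polynomial space** $P_m$ consists of the tuples $p=(p_v)_{v\in\widetilde{\mathcal V}}$ of polynomials in $\mathbb K[z]$ such that each coefficient vector has Euclidean norm 1 and $\sum_v\deg p_v\leq m$.

The space $P_m$ is compact, and $T$ acts freely on it by $(\tau p)_v=\tau_vp_v$. Radial projection in real coordinates identifies $P_m$, compatibly with $\Gamma$, with a subcomplex of a product of boundaries of cross-polytopes. After a barycentric subdivision, it is a finite simplicial complex with a free simplicial action of $\Gamma$.

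**Lemma 5.2.** *If $\gamma(Q)\leq m+1$, there is a continuous $T$-equivariant map $\phi:\mathcal R\to P_m$.*

**Proof.** Let $\mathbf 1$ be the tuple of constant polynomials 1. We first construct a homotopy $H_a:P_{j-1}\to P_j$, for $0\leq a\leq1$, from the inclusion to the constant map $\mathbf 1$. Treat the vertices one at a time. Move $p_v$ linearly to $zp_v$, and then linearly to $1$, normalizing throughout. The polynomial never becomes zero. Its degree increases by at most one and ends at zero. So the total degree never exceeds $j$.

Now let $U_0,\dots,U_m$ be charts covering $\mathcal R$. Dividing the maps in (1) by their absolute values gives $T$-equivariant maps $u_j:U_j\to T$. Put $X_j=U_0\cup\dots\cup U_j$. We construct equivariant maps $\phi_j:X_j\to P_j$, starting with $\phi_0=u_0\mathbf 1$.

The sets $X_j\setminus U_j$ and $X_j\setminus X_{j-1}$ are disjoint, invariant and closed in $X_j$. Using the distances to them, choose a continuous $T$-invariant function $a:X_j\to[0,1]$ that equals 0 near the first set and 1 near the second. On $U_j\cap X_{j-1}$, define
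$$\phi_j(W)=u_j(W)\,H_{a(W)}\big(u_j(W)^{-1}\phi_{j-1}(W)\big).$$
This map is equivariant because the argument of $H$ is invariant. It equals $\phi_{j-1}$ where $a=0$, and it equals $u_j\mathbf 1$ where $a=1$. It therefore extends continuously to $X_j$. Take $\phi=\phi_m$. ∎

### 5.2 Maps with local symmetries

We use the simplicial approximation theorem and the Hopf trace formula (Munkres, 1984, chap. 2). Over $\mathbb F_2$, the latter says that a chain self-map of a finite complex has the same total trace on chains as on homology. This trace is the Lefschetz number modulo 2.

**Lemma 5.3.** *Let $Y$ be a non-empty finite simplicial complex with a free simplicial action of $\Gamma$, and let $F:Y\to Y$ be continuous. Suppose that $Y$ is covered by $\Gamma$-invariant open sets $Y_h$, indexed by $h\in\Gamma\setminus\{1\}$, such that*
$$F(hy)=hF(y)\quad\text{for all }y\in Y_h.$$
*Then $F$ is not homotopic to a constant map.*

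**Proof.** Write $\operatorname{st}$ for the open star of a vertex. By the Lebesgue number lemma, there is an iterated barycentric subdivision $Y'$ of $Y$ with two properties:

- $F$ maps the star of each vertex of $Y'$ into the star of a vertex of $Y$.
- For each simplex of $Y'$, the union of the stars of its vertices lies in a single $Y_h$.

For a vertex $x$ of $Y'$, let
$$\Gamma_x=\{h\in\Gamma: F(hy)=hF(y)\text{ for all }y\in\Gamma\cdot\operatorname{st}(x)\}.$$
This is a subgroup, and it depends only on the orbit $\Gamma x$. Split $\Gamma x$ into $\Gamma_x$-orbits. For one vertex $x'$ in each of them, choose a vertex $F'(x')$ of $Y$ with $F(\operatorname{st}x')\subset\operatorname{st}F'(x')$. Then put $F'(hx')=hF'(x')$ for $h\in\Gamma_x$. This is well defined because the action is free. Moreover,
$$F(\operatorname{st}(hx'))=hF(\operatorname{st}x')\subset\operatorname{st}F'(hx').$$
Thus $F':Y'\to Y$ is a simplicial approximation of $F$.

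Let $\operatorname{sd}$ be the subdivision map from chains of $Y$ to chains of $Y'$, with coefficients in $\mathbb F_2$. It commutes with $\Gamma$. For a simplex $\sigma$ of $Y'$, let $\lambda(\sigma)$ be the coefficient of $\sigma$ in $\operatorname{sd}F'_{\#}(\sigma)$. The Lefschetz number of $F$ modulo 2 is $\sum_\sigma\lambda(\sigma)$.

Fix an orbit $\Gamma\sigma$, and take the element $h$ that the second property gives for $\sigma$. Since $Y_h$ is invariant, $h\in\Gamma_x$ for every vertex $x$ of every simplex $\sigma'$ in this orbit. Hence $\lambda(h\sigma')=\lambda(\sigma')$. Also $h\sigma'\neq\sigma'$, since otherwise $h$ would fix a barycenter. The terms from each orbit therefore cancel in pairs, and the Lefschetz number is even. A constant map has Lefschetz number 1. ∎

### 5.3 The lower bound

**Definition 5.4.** A **marking** of $Q$ is a choice of an edge $\mu(\Sigma)$ in each fan $\Sigma$. Let $M$ be the set of all chosen edges. A set $Z\subset\mathcal E\setminus M$ **exhausts** the fan $\Sigma$ if $\Sigma\setminus M\subset Z$. In that case we say that $Z$ **forces** the edge $\mu(\Sigma)$.

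To understand this terminology, suppose that each fan contains only one edge of $M$. If a stable representation vanishes on $Z$, then it must be non-zero on every forced edge.

**Theorem 5.5.** *For every network quiver and every marking, there is a set $Z\subset\mathcal E\setminus M$ with $|Z|\leq\gamma(Q)-1$ whose forced edges form a rooted set.*

**Proof.** Put $m=\gamma(Q)-1$, and suppose that no such set exists. We construct a map $W:P_m\to\mathcal R$.

Choose distinct real numbers $z_e$, one for each unmarked edge. For $p\in P_m$, set $p_v=1$ at the non-hidden vertices, and define
$$W(p)_e=p_{t(e)}(z_e)\,\overline{p_{s(e)}(z_e)}\qquad\text{for } e\notin M.\tag{3}$$
If this weight vanishes, then $z_e$ is a root of $\prod_vp_v$, which is a non-zero polynomial of degree at most $m$. So at most $m$ of these weights vanish. By compactness, there is $\varepsilon>0$ such that
$$Z_\varepsilon(p)=\{e\notin M:|W(p)_e|\leq\varepsilon\}$$
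has at most $m$ elements for every $p\in P_m$.

For each fan $\Sigma$, let $u_\Sigma(p)=\sum_{e\in\Sigma\setminus M}|W(p)_e|$. This is a $\Gamma$-invariant function. Define the remaining weights by
$$W(p)_e=\sum_{\Sigma:\ \mu(\Sigma)=e}\max\{0,\ \varepsilon-u_\Sigma(p)\}\qquad\text{for } e\in M.\tag{4}$$
For every fan, either $u_\Sigma(p)>0$ or the weight of $\mu(\Sigma)$ is at least $\varepsilon$. Hence $W(p)$ is stable.

The map $W$ is homotopic to a constant inside $\mathcal R$. First move all marked weights, which are non-negative, linearly to 1. Then move all unmarked weights linearly to 0. Stability holds throughout.

For $h\in\Gamma\setminus\{1\}$, let
$$Y_h=\{p\in P_m: u_\Sigma(p)>\varepsilon\text{ for every fan }\Sigma\text{ such that }h\text{ flips }\mu(\Sigma)\}.$$
This set is open and $\Gamma$-invariant. On it we have $W(hp)=h\cdot W(p)$. For unmarked edges, this follows from (3). For marked edges, it holds because the weights (4) are invariant and vanish on the edges that $h$ flips.

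The sets $Y_h$ cover $P_m$. Indeed, let $p\in P_m$. By our assumption, the edges forced by $Z_\varepsilon(p)$ do not form a rooted set. Lemma 3.5 gives $h\neq1$ that flips none of them. If $u_\Sigma(p)\leq\varepsilon$, then $Z_\varepsilon(p)$ exhausts $\Sigma$, so $h$ does not flip $\mu(\Sigma)$. Thus $p\in Y_h$.

Finally, let $\phi$ be the map of Lemma 5.2. The composite $F=\phi\circ W:P_m\to P_m$ is homotopic to a constant, and it commutes with $h$ on $Y_h$. This contradicts Lemma 5.3. ∎

## 6. Architecture

We now evaluate the two bounds on three types of architectures.

### 6.1 Fully connected layers

Let $Q$ have $d$ inputs, $k$ outputs and $L\geq 1$ hidden layers of width $n$, with consecutive layers fully connected. Put $\beta=1$ if every hidden vertex receives one edge from a bias vertex, and $\beta=0$ if none does. Bias edges into the outputs belong to no fan and play no role. Define
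$$c=n(n+\beta-1)-\left\lfloor\frac{(n+\beta)^2}{4}\right\rfloor .$$

**Theorem 6.1.** *If $d,k\geq n$, then over both $\mathbb R$ and $\mathbb C$,*
$$\gamma(Q)=1+n\big(\min\{d+\beta,k\}-1\big)+(L-1)\,c .$$
*For arbitrary $d,k\geq1$, we have $|\gamma(Q)-1-(L-1)c|\leq n\max\{n,\min\{d,k\}\}$.*

**Proof.** Write $n'=n+\beta$, and assume first that $d,k\geq n$.

*Upper bound.* Let $C$ contain $b=\lfloor n'/2\rfloor$ vertices from each of the first $L-1$ hidden layers. By (2), there are at most $n+(L-1)(n-b)$ leaders. At most $n$ of them lie in the first layer, and each of those contributes $d+\beta-1$ in Theorem 4.2. Every other leader contributes $n'-b-1$, which lies between 0 and $d+\beta-1$. Therefore
$$\gamma(Q)-1\leq n(d+\beta-1)+(L-1)\big[b(n-1)+(n-b)(n'-b-1)\big].$$
The bracket equals $n(n'-1)-b(n'-b)=c$.

Next apply Theorem 4.2 to the reversed quiver. Take $b=\lceil n'/2\rceil$, and let $C$ contain $n-b$ vertices from each of the last $L-1$ hidden layers. There are at most $n+(L-1)b$ leaders. Those in layer $L$ contribute $k-1$ each, and the others contribute $b-1$, which lies between 0 and $k-1$. Therefore
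$$\gamma(Q)-1\leq n(k-1)+(L-1)\big[(n-b)(n'-1)+b(b-1)\big].$$
This bracket also equals $c$.

*Lower bound.* Number the vertices of each hidden layer from 1 to $n$. Mark the edge from vertex $i$ of one hidden layer to vertex $i$ of the next, in both fans that contain it. In the remaining fans, mark the edge from the first input or to the first output. There are $(L+1)n$ marked edges, and each fan contains exactly one.

Let $Z$ be given by Theorem 5.5. It forces at least $N=Ln$ edges, so at most $n$ marked edges are not forced. Every fan has at most $\max\{d+\beta,k\}$ edges. We can therefore enlarge $Z$ to a set $Z'$ that forces all marked edges, with
$$|Z'|\leq|Z|+n\big(\max\{d+\beta,k\}-1\big).\tag{5}$$
The set $Z'$ contains all $n(d+\beta-1)$ unmarked edges entering the first hidden layer. It also contains all $n(k-1)$ unmarked edges leaving the last one.

Consider the $n(n'-1)$ unmarked edges entering hidden layer $l+1$, where $1\leq l<L$. Let $B$ be the set of indices $i$ such that $Z'$ exhausts the fan-out of vertex $i$ in layer $l$. For $i\notin B$, it must exhaust the fan-in of vertex $i$ in layer $l+1$. So an unmarked edge missing from $Z'$ ends at an index in $B$, and it starts at the bias or at an index outside $B$. The number of such edges is at most
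$$|B|\,(n'-|B|)\leq\lfloor n'^2/4\rfloor.$$
Thus $Z'$ contains at least $c$ edges entering layer $l+1$. In total,
$$|Z'|\geq n(d+\beta-1)+n(k-1)+(L-1)c.$$
Together with (5) and $|Z|\leq\gamma(Q)-1$, this proves the formula.

*Arbitrary $d$ and $k$.* The two upper bounds remain valid with $d$ and $k$ replaced by $\max\{d,n\}$ and $\max\{k,n\}$. For the lower bound, enlarge $Z$ only so that it forces the marked edges between hidden layers. Using fan-outs, this adds at most $n(n-1)$ edges. Hence $|Z|\geq(L-1)c-n(n-1)$. ∎

In particular, if $d,k=O(n)$ and both $n$ and $L$ tend to infinity, then $\gamma(Q)/D\to3/4$.

### 6.2 Sparse layers

Let $Q$ have $L$ hidden layers of even width $n$, with no biases and no skip connections, and suppose that every fan has $\Delta$ edges. Assume that the adjacency matrix between any two consecutive hidden layers is within $\lambda$, in operator norm, of the matrix with all entries $\Delta/n$. Here $D=(\Delta-1)nL+\Delta n$.

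**Theorem 6.2.** *With an absolute implied constant,*
$$\frac{\gamma(Q)}{\Delta nL}=\frac34+O\left(\frac{\lambda+1}{\Delta}+\frac1L\right).$$

**Proof.** Let $C$ contain half of each of the first $L-1$ hidden layers. In every hidden layer after the first, the norm assumption and the Cauchy–Schwarz inequality give
$$\sum_v\big||\mathrm{In}(v)\setminus O|-\Delta/2\big|\leq\lambda n.$$
There are at most $(L+1)n/2$ leaders. So Theorem 4.2 yields
$$\gamma(Q)-1\leq\tfrac12(L-1)n\Delta+n\Delta+\tfrac14(L+1)n\Delta+\lambda nL.$$

For the lower bound, recall that a regular bipartite graph has a perfect matching. Mark one between each pair of consecutive hidden layers, and mark the remaining fans arbitrarily. As before, adding at most $n\Delta$ edges to $Z$ forces all marked edges.

Between two hidden layers, the unmarked edges still missing go from a set $A$ to a set $B$ with $|A|+|B|\leq n$. By the norm assumption, their number is at most
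$$\frac{\Delta|A||B|}{n}+\lambda\sqrt{|A||B|}\leq\frac{\Delta n}4+\frac{\lambda n}2.$$
Hence $\gamma(Q)-1\geq(L-1)n\,(3\Delta/4-1-\lambda/2)-n\Delta$. ∎

### 6.3 Skip connections

**Theorem 6.3.** *Let $Q$ have vertices $0,1,\dots,N+1$ and one edge $i\to j$ for all $i<j$. Then*
$$\gamma(Q)=1+\lfloor(N-1)^2/4\rfloor.$$
*In particular, $\gamma(Q)/D\to1/2$ as $N\to\infty$.*

**Proof.** Let $C$ consist of the hidden vertices $v>N/2$. Each of them is joined to the output by non-zero edges of $O$, so none is a leader. Theorem 4.2 gives
$$\gamma(Q)-1\leq\sum_{v=1}^N\big(\min\{v,N+1-v\}-1\big)=\lfloor(N-1)^2/4\rfloor.$$

Conversely, mark the edges $e_i:i\to i+1$. The set $Z$ of Theorem 5.5 forces at least $N$ of them. Split $N$ forced edges into two classes: $x$ edges forced by a fan-out, and $N-x$ edges forced by a fan-in. If $e_i$ and $e_j$ lie in the same class and $i<j$, then the unmarked edge $i\to j+1$ belongs to $Z$. Hence
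$$|Z|\geq\binom x2+\binom{N-x}2\geq\lfloor(N-1)^2/4\rfloor.\qquad∎$$

### 6.4 Consequences

**Consequence 1.** Whatever the wiring, large fans require many charts.

**Corollary 6.4.** *If every fan of $Q$ has at least $\delta$ edges, then*
$$\frac{N(\delta-3)}2\ \leq\ \gamma(Q)-1\ \leq\ \sum_{v\in\widetilde{\mathcal V}}\big(|\mathrm{In}(v)|-1\big)\ \leq\ D.$$

**Proof.** The upper bound is Theorem 4.2 with $C=\emptyset$. For the lower bound, take any marking. Each edge lies in at most two fans, so $\sum_\Sigma|\Sigma\cap M|\leq2|M|\leq4N$. Each of the $2N$ terms is at least 1, so any $N$ of them sum to at most $3N$. The set $Z$ of Theorem 5.5 exhausts at least $N$ fans. Hence $2|Z|\geq N\delta-3N$. ∎

**Consequence 2.** Instead of switching between normal forms, one may average over several representatives. Let $\mathbb K=\mathbb R$. The group $\Gamma$ preserves odd activation functions such as $\tanh$.

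**Definition 6.5** (cf. Dym et al., 2024). A **continuous frame of size $m$** assigns to each $W\in\mathcal R$ a probability vector $\omega_W$ on $\Gamma$ with at most $m$ non-zero entries. It must depend continuously on $W$ and satisfy $\omega_{h\cdot W}(hg)=\omega_W(g)$.

A frame turns a continuous function $\Theta$ of the weights into the continuous invariant function $\sum_g\omega_W(g)\,\Theta(g^{-1}\cdot W)$. This costs $m$ evaluations of $\Theta$.

**Corollary 6.6.** *Let $\Delta$ be the largest size of a fan-in. The least size $m$ of a continuous frame satisfies*
$$\gamma(Q)-(\Delta-1)\log_2\gamma(Q)\ \leq\ m\ \leq\ \gamma(Q).$$
*For the networks of Theorem 6.1 with $d,k=O(n)$, we get $m=(3/4+o(1))D$ as $n,L\to\infty$.*

**Proof.** Given a cover by charts, take a $\Gamma$-invariant partition of unity subordinate to it. Place the mass of the $j$-th function at the sign vector of $g_j(W)$, with $g_j$ as in (1). This proves $m\leq\gamma(Q)$.

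Conversely, take a frame of size $m$. Replacing $\omega_W$ by $\omega_{r(W)}$, we may assume that it is invariant under positive changes of basis. Let $q(W)\in\{1,\dots,m\}$ be the number of distinct positive values of $\omega_W$. Let $H(W)\subset\Gamma$ be the stabilizer of $\omega_W$. The support of $\omega_W$ is a union of cosets of $H(W)$, so $|H(W)|\leq m$.

Call $v$ a *pivot* if some element of $H(W)$ has its first entry $-1$ at $v$. By linear algebra over $\mathbb F_2$, there are $\log_2|H(W)|$ pivots. Let $z(W)$ be the number of zero weights in their fan-ins. Then $0\leq z(W)\leq(\Delta-1)\log_2m$.

Define the *type* of $W$ to be the ordered partition of $\Gamma$ into level sets of $\omega_W$, together with the signs ($+$, $-$ or $0$) of the weights in the fan-ins of the pivots. The group $\Gamma$ acts freely on the types that occur. Indeed, an element $h\neq1$ fixing the partition lies in $H(W)$. It flips every edge in the fan-in of the first vertex where it equals $-1$. That vertex is a pivot, and one of these weights is non-zero.

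For $W'$ near $W$, we have $q(W')\geq q(W)$ and $H(W')\subset H(W)$, and hence $z(W')\leq z(W)$. If $z-q$ takes the same value at both points, then both inequalities are equalities. The first equality says that the partition is unchanged. The second then says that the signs are unchanged. So the type is locally constant on each level set of the invariant function $z-q$.

Fix such a level set, and split it into pieces $X_a$ according to the type $a$. Let $U_a$ be the set of $W$ such that $r(W)$ is strictly closer to $X_a$ than to every other piece. These sets are open and disjoint, $U_a$ contains $X_a$, and $\Gamma$ permutes them freely. Choose one type in each $\Gamma$-orbit. Sending $W$ to the unique $\Gamma$-translate of $r(W)$ that lies in a chosen $U_a$ defines a normal form on $\bigcup_aU_a$.

Counting the values of $z-q$ gives $\gamma(Q)\leq m+(\Delta-1)\log_2m$. Since $m\leq\gamma(Q)$, the lower bound follows. ∎

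**Consequence 3.** Discarding the networks with a zero weight does not remove the obstruction. Let $\mathcal R^*\subset\mathcal R$ be the set where all weights are non-zero. Suppose that a frame is defined only on $\mathcal R^*$, and that it is uniformly continuous on $K\cap\mathcal R^*$ for every compact $K\subset\mathcal R$. Then it extends continuously to $\mathcal R$. Equivariance and the bound on the support pass to the limit, so Corollary 6.6 applies. Any smaller frame is therefore arbitrarily ill-conditioned near some stable network.

### 6.5 Inquiries for future research

**Inquiry 1.** Theorems 4.2 and 5.5 hold for all network quivers, but we have matched them only on particular families. Is there a combinatorial formula for $\gamma(Q)$ in general, and is it always the same over $\mathbb R$ and $\mathbb C$?

**Inquiry 2.** We let all weights vary independently. What is the chart number when weights are shared, as in a convolutional layer, and only the changes of basis that preserve the sharing are allowed?

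## 7. Conclusion and future works

We determined how far the forest normal form of Armenta and Jodoin can be extended across their moduli space.

1. For deep and wide fully connected networks of constant hidden width, the number of continuous rules needed is three quarters of the dimension. We gave its exact value when the input and output layers are at least as wide as the hidden ones.
2. The optimum is attained by charts assembled from forest normal forms. In these cases, arbitrary continuous rules do not save a single chart.
3. Averaging over sign changes has the same asymptotic cost.

Lemma 5.3 does not involve quivers, so it may also be useful for other torus actions where products of characteristic classes vanish too early.

## Appendix A. Example of Theorem 6.1

Take $d=k=n=L=2$ and no biases. The network has 12 weights and 4 hidden vertices. Thus $D=8$, and Theorem 6.1 gives $\gamma(Q)=4$.

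To see the four charts, let $C$ be one vertex of the first hidden layer. Its fan-out contains at most one zero weight, and so does each fan-in of the first layer. A leader in the second layer adds no further zero, since its only incoming edge outside $O$ must be non-zero. Hence $|Z(W)|\in\{0,1,2,3\}$.

Let us compare this with the classical lower bound. Each hidden vertex defines a line bundle on the moduli space, which is trivial over every chart. Let $x_1,x_2$ and $y_1,y_2$ be the first Chern classes of these bundles for the two hidden layers. Over $\mathbb R$, use the first Stiefel–Whitney classes. A non-zero product of $j$ of these classes would prove $\gamma(Q)\geq j+1$.

The weights of each fan form a nowhere vanishing section of a sum of two line bundles. This gives the relations
$$x_i^2=0,\qquad y_j^2=0,\qquad (y_1-x_i)(y_2-x_i)=0,\qquad (y_j-x_1)(y_j-x_2)=0.$$
Multiplying the third relation by $x_i$ gives $x_iy_1y_2=0$. Multiplying the fourth by $y_j$ gives $y_jx_1x_2=0$. So every product of three classes vanishes, and these products cannot show that the fourth chart is necessary.
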